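# Exact Error of the Optimal Rotation-Invariant Classification Rule for Halfspaces and Logistic Models with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

To know whether a classification rule makes good use of a small sample, one must know how low its error could have been. Many standard rules are invariant under rotation of the feature space, so a natural benchmark is the least error of any such rule at the distribution in hand. For halfspaces and logistic models with Gaussian features, this benchmark is known when the covariance is the identity. This paper determines it for a general unknown covariance and an arbitrary alignment between the covariance and the true separating direction, when dimension and sample size grow proportionally. The result covers every log-concave link and every positive proportion of labeled points. The optimal error is given by the unique solution of two scalar equations. It is attained in polynomial time by one rule that knows only the link, and it cannot be improved by a rule that knows the whole distribution up to a rotation. We evaluate the equations for a spiked covariance, where they show what ignorance of the covariance costs and what unlabeled data are worth.

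## 1. Introduction

The error of a classification rule is informative only in comparison with what other rules can achieve. When the dimension $p$ is comparable to the sample size $n$, the Bayes error is out of reach. The minimax error over a large model is attainable, but it describes only the hardest distribution. Symmetry provides a benchmark between the two. A rule is *rotation-invariant* if the law of its output is unchanged when the same orthogonal matrix is applied to all feature vectors. Examples include ridge-penalized logistic regression, support vector machines, principal-component methods, and fully connected networks trained by gradient descent from an isotropic initialization [1]. We ask for the least error of such a rule at each individual distribution.

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, forming the rows of $X$. Their scores are $\mathbf s=X\theta$, normalized by $\theta^T\Sigma\theta=1$. The labels take values in a finite set $\mathcal Y$ and are drawn independently with $P(y_i=y\mid X)=w_y(s_i)$. We call $w$ the *link*. A rule sees $X$ and $y_1,\dots,y_N$, where $N<n$, and reports a guess $\hat y$ and a probability vector $q$ for $y_n$. The case $N=n-1$ is ordinary supervised learning. Performance is measured by the error and the logarithmic loss,

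$$
P(\hat y\ne y_n),\qquad -E\log q_{y_n}. \tag{1}
$$

Let $\varepsilon_n^*$ and $h_n^*$ be their infima over all rotation-invariant rules, including rules tailored to $(\Sigma,\theta)$. An invariant rule has constant risk on the orbit $\{(O\Sigma O^T,O\theta):O\text{ orthogonal}\}$, and any rule becomes invariant if its input is first rotated at random. Hence $\varepsilon_n^*$ and $h_n^*$ are also the minimax risks of *all* rules on this orbit, and the Bayes risks when $O$ has the Haar prior.

Exact results on optimal rules began with $\Sigma=I$. Opper and Haussler derived the optimal learning curve for halfspaces by the replica method [2], and Barbier et al. proved such formulas for general links [3]. For general $\Sigma$ and $\theta$, exact asymptotics are available for particular rules, among them logistic maximum likelihood [4], the maximum-margin classifier [5], and convex risk minimization [6]. For correlated designs, Kabashima gave a replica prediction of the Bayes risk [7]. It has been proved for a Gaussian prior with certain product designs [8], and for linear models under a high-temperature condition [9]. In these Bayesian results $\theta$ is drawn independently of the design. This excludes a prescribed alignment of $\theta$ with $\Sigma$, under which the features themselves carry information about $\theta$.

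A second line of work concerns linear regression and linear discriminant analysis. Dobriban and Wager analyzed ridge regularization [10], and Lolas optimized over shrinkage functions of the sample covariance [11]. Recent papers identify the best spectral filter for regression under spiked covariance [12], approximate it from data [13], and determine when ridge regression is that filter [14]. These are optimality results within a family of linear estimators. To our knowledge, the limit of $\varepsilon_n^*$ for general $(\Sigma,\theta)$ has not been determined for halfspaces or for logistic labels, nor has any rule been shown to attain it.

We determine this limit and construct such a rule. The rule is nonlinear in the labels. It is a form of expectation propagation [15], or vector approximate message passing [16, 17], with variances learned from the data as in [18]. Its analysis uses the Haar conditioning technique of [16, 19]. The lower bound has two parts. We first treat Gaussian observations of the scores, by integrating by parts over rotations of nearby sample eigenvectors. Posterior correlations are controlled by added Gaussian side information, a device from [20, 21] that we apply at many spectral resolutions. We then pass to labels by the area argument of Montanari and Tse [22].

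Our model carries three restrictions. The features are Gaussian. The link is known to the rule; for halfspaces through the origin this involves no parameter, while for logistic labels it includes the signal strength. Finally, each $w_y$ is log-concave with positive integral, and not all of them are constant. This covers noiseless halfspaces and the logistic, probit and ordinal probit models.

## 2. Blockwise Propagation Rule

The rule and its error are expressed through a scalar problem. For $\kappa\ge1$, let

$$
S=\Omega+Z/\sqrt\kappa,\qquad \Omega\sim N(0,1-1/\kappa),\quad Z\sim N(0,1),
$$

with $\Omega$ and $Z$ independent, and draw $Y$ from $w(S)$. Knowing $\Omega$ is equivalent to observing $\sqrt{\kappa-1}\,S$ in standard Gaussian noise. Put $p_y(\omega;\kappa)=E\,w_y(\omega+Z/\sqrt\kappa)$. With $p_y$ evaluated at $(\Omega;\kappa)$, define

$$
\varepsilon(\kappa)=1-E\max_y p_y,\qquad
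h(\kappa)=-E\sum_y p_y\log p_y,\qquad
F(\kappa)=\frac1\kappa E\sum_y\frac{(\partial_\omega p_y)^2}{p_y}. \tag{2}
$$

The functions $\varepsilon$ and $h$ are continuous and nonincreasing, and $h(\infty)=H(Y\mid S)$.

Let the observation $o$ contain $Y$ with probability $a$ and a blank otherwise. Let it also contain $\sqrt b\,S+Z'$, with $Z'$ an independent standard normal variable. The learning problem has $b=0$; positive $b$ is needed for the lower bound. Let $\eta(\omega,o;\kappa)$ be the posterior mean of $S$ given $o$ under the prior $N(\omega,1/\kappa)$. For a label alone, $\eta=\omega+\kappa^{-1}\partial_\omega\log p_y$. The mean-square error is therefore

$$
m_{a,b}(\kappa)=E\big(S-\eta(\Omega,o;\kappa)\big)^2=\frac{1-aF(\kappa+b)}{\kappa+b},
$$

and we set

$$
\Gamma_{a,b}(\kappa)=\frac1{m_{a,b}(\kappa)}-\kappa . \tag{3}
$$

The rule has integer parameters $K,T$ and a parameter $\tau\in(0,1)$.

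1. Keep the first $\lfloor(1-\tau)N\rfloor$ labels. Let $a'$ be the fraction of the $n$ points that remain labeled, and let $\mathbf o$ be the vector of observations.
2. Let the columns of $U$ be eigenvectors of $XX^T/n$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Choose their signs, and the basis of the null space, uniformly at random. Split the columns into $K$ consecutive groups whose sizes differ by at most one. Let $Q_1,\dots,Q_K$ be the corresponding projections.
3. Start from $\boldsymbol\omega^0=0$ and $\kappa_0=1$. For $t=0,\dots,T-1$, compute
$$
\begin{aligned}
\gamma_t&=\Gamma_{a',b}(\kappa_t), &
\mathbf r^t&=\boldsymbol\omega^t+\Big(1+\frac{\kappa_t}{\gamma_t}\Big)\big(\eta(\boldsymbol\omega^t,\mathbf o;\kappa_t)-\boldsymbol\omega^t\big),\\
\kappa_{t+1}&=\frac1{\bar V_t}-\gamma_t, &
\boldsymbol\omega^{t+1}&=\sum_{k=1}^K c_{t,k}\,Q_k\mathbf r^t ,
\end{aligned} \tag{4}
$$
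where $\eta$ acts coordinatewise and
$$
V_{t,k}=\frac{\hat\sigma_k^2}{1+\gamma_t\hat\sigma_k^2},\qquad
\bar V_t=\frac1K\sum_kV_{t,k},\qquad
c_{t,k}=\frac{\gamma_t}{\kappa_{t+1}}\Big(\frac{V_{t,k}}{\bar V_t}-1\Big).
$$
The variances $\hat\sigma_k^2$ are computed once. They are the numbers $(K|Q_k\mathbf r^0|^2/n-1/\gamma_0)_+$, rescaled to have average one, or all ones if these numbers vanish.
4. Report $q_y=(1-\tau)\,p_y(\omega^T_n;\kappa_T)+\tau/|\mathcal Y|$, where $\omega_n^T$ is the last coordinate of the final iterate. Draw $\hat y$ with probabilities proportional to $e^{q_y/\tau}$.

The rule uses $X$ only through $XX^T$, so it is rotation-invariant. Apart from scalar integrals, it costs one eigendecomposition and $O(T)$ matrix-vector products.

## 3. Asymptotic Conditions

Let $(t_i,\mathbf e_i)$ be the eigenpairs of $\Sigma$. We consider sequences of problems in which the link is fixed, all $t_i$ lie in a fixed compact subset of $(0,\infty)$, and, as $n\to\infty$,

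$$
\frac pn\to\rho\in(0,\infty),\quad
\frac Nn\to a\in(0,1],\quad
\frac1p\sum_i\delta_{t_i}\to\pi_\Sigma,\quad
\sum_i t_i(\theta^T\mathbf e_i)^2\delta_{t_i}\to\pi_\theta . \tag{5}
$$

The last two are weak limits of probability measures. The measure $\pi_\theta$ records how the variance of the score is spread over the spectrum. No relation between $\pi_\theta$ and $\pi_\Sigma$ is assumed.

We use three facts from random matrix theory.

* The measure $\mu_n=n^{-1}\sum_i\delta_{\lambda_i}$ converges weakly, in probability, to a probability measure $\mu$. For $\zeta\in\mathbb C^+$, its Stieltjes transform $g(\zeta)$ is the unique solution in $\mathbb C^+$ of [23]
$$
\zeta=-\frac1g+\rho\int\frac{t\,d\pi_\Sigma(t)}{1+tg}. \tag{6}
$$
* The function $g$ extends continuously to $\mathbb R\setminus\{0\}$. The measure $\mu$ has mass $(1-\rho)_+$ at zero and density $\operatorname{Im}g/\pi$ elsewhere [24].
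* For $\zeta\in\mathbb C^+$, $\ \theta^T(X^TX/n-\zeta)^{-1}\theta+\zeta^{-1}\theta^T(I+g(\zeta)\Sigma)^{-1}\theta\to0$ in probability [25].

Put $\boldsymbol\beta=U^T\mathbf s$ and $\nu_n=n^{-1}\sum_i\beta_i^2\delta_{\lambda_i}$. The Stieltjes transform of $\nu_n$ is $|\theta|^2+\zeta\,\theta^T(X^TX/n-\zeta)^{-1}\theta$. Hence $\nu_n$ converges weakly, in probability, to the probability measure $\nu$ with transform $\int g/(1+tg)\,d\pi_\theta(t)$. This transform is bounded on the negative axis, so $\nu(\{0\})=0$. Taking imaginary parts shows that $\nu$ is the sum of $\sigma^2\mu$ and a measure singular to $\mu$, where

$$
\sigma^2(\lambda)=\int\frac{d\pi_\theta(t)}{|1+t\,g(\lambda)|^2} \tag{7}
$$

if $\lambda>0$ and $\operatorname{Im}g(\lambda)>0$, and $\sigma^2(\lambda)=0$ otherwise. Up to normalization, the kernel in (7) is the eigenvector overlap of Ledoit and Péché [26]. Note that $0<\int\sigma^2d\mu\le1$.

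The pair $(\Sigma,\theta)$ will enter the optimal error only through

$$
\psi(\gamma)=\int\frac{\sigma^2}{1+\gamma\sigma^2}\,d\mu,\qquad
\Xi(\gamma)=\frac1{\psi(\gamma)}-\gamma . \tag{8}
$$

## 4. Error of the Blockwise Rule

We first study the scalar equations behind (4) and then relate them to the rule. All four theorems are proved in the Appendix.

### 4.1. The fixed point

**Theorem 1.** *Define $\psi$ and $\Xi$ by (8), for any probability measure $\mu$ and any $\sigma^2\ge0$ with $0<\int\sigma^2d\mu\le1$. For $a\in(0,1]$ and $b\ge0$, the function $\Gamma_{a,b}$ is positive, and the equation*

$$
\kappa=\Xi(\Gamma_{a,b}(\kappa)) \tag{9}
$$

*has exactly one solution $\kappa_{a,b}$ in $[1,\infty)$. The right side of (9) exceeds $\kappa$ below this solution and is less than $\kappa$ above it. The solution is continuous and nondecreasing in $a$ and $b$, and the iterates of (9) started at $1$ increase to it. Moreover, $h$ is strictly decreasing, and*

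$$
\limsup_{B\to\infty}\left\{\int_0^1\big[h(\kappa_{a,0})-h(\infty)\big]da+\frac12\int_0^B\big[m_{1,b}(\kappa_{1,b})-\psi(b)\big]db\right\}\le0.\quad\blacksquare \tag{10}
$$

### 4.2. Attainment

Let $\mathbf z_b=\sqrt b\,\mathbf s+\boldsymbol\xi$, with $\boldsymbol\xi$ an independent standard Gaussian vector. Under the Haar prior, define for $0\le N\le n$

$$
M_n(N,b)=\frac1nE\big|\mathbf s-E[\mathbf s\mid X,y_1,\dots,y_N,\mathbf z_b]\big|^2 .
$$

**Theorem 2.** *Assume (5) and fix $b\ge0$. There are parameters $K_n,T_n\le\sqrt n$ and $\tau_n$, not depending on $(\Sigma,\theta)$, for which the number $\kappa_T$ computed by the rule satisfies $\kappa_T\ge\kappa_{a,b}-o_P(1)$. When $b=0$, the error $\varepsilon_n$ and the logarithmic loss $h_n$ of the rule satisfy*

$$
\varepsilon_n=E\,\varepsilon(\kappa_T)+o(1)=1-E\max_yq_y+o(1),\qquad h_n=E\,h(\kappa_T)+o(1). \tag{11}
$$

*For every $b\ge0$, with $N=n$ allowed,*

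$$
\limsup_{n\to\infty}M_n(N,b)\le m_{a,b}(\kappa_{a,b}).\quad\blacksquare \tag{12}
$$

## 5. Error of the Optimal Rule

Given $X$, the posterior of the rotation $O$ is a Gibbs measure on the orthogonal group with an exponent of order $n^2$. The blockwise rule replaces it by $K$ variances. We now show that nothing is lost in doing so.

### 5.1. Gaussian observations

**Theorem 3.** *Assume (5). For every $b>0$,*

$$
\liminf_{n\to\infty}M_n(0,b)\ge\psi(b).\quad\blacksquare \tag{13}
$$

Thus the scores are at least as hard to denoise as a Gaussian vector with variances $\sigma^2(\lambda_i)$ along the eigenvectors of $XX^T$.

### 5.2. Labels

Inequality (10) says that the losses of the blockwise rule, accumulated as observations are added, do not exceed the information that Theorem 3 shows to be present. This leaves no room for a better rule and gives the main result.

**Theorem 4.** *Assume (5). Let $(\kappa,\gamma)$, with $\kappa\ge1$ and $\gamma>0$, be the unique solution of*

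$$
\int\frac{\gamma\sigma^2}{1+\gamma\sigma^2}\,d\mu=\frac{\gamma}{\kappa+\gamma}=aF(\kappa), \tag{14}
$$

*where $F$ and $\sigma^2$ are given by (2) and (7). Then*

$$
\lim_{n\to\infty}\varepsilon_n^*=\varepsilon(\kappa),\qquad \lim_{n\to\infty}h_n^*=h(\kappa). \tag{15}
$$

*The rule of Theorem 2 attains both limits, and $\kappa_T\to\kappa$ in probability.* $\blacksquare$

Equation (14) is (9) with $b=0$. The theorem also supplies an error estimate: $\varepsilon(\kappa_T)$ is computed from the sample alone, and it converges in probability to the optimal error.

## 6. Examination of the Optimal Error

For halfspaces, $y=\operatorname{sign}(s)$, the quantities in (2) are

$$
\varepsilon(\kappa)=\frac1\pi\arcsin\frac1{\sqrt\kappa},\qquad
F(\kappa)=E\,\frac{\Phi'(Z\sqrt{\kappa-1})^2}{\Phi(Z\sqrt{\kappa-1})\,\Phi(-Z\sqrt{\kappa-1})},
$$

where $\Phi$ is the standard normal distribution function.

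For any link, (14) simplifies when $\theta$ is an eigenvector of $\Sigma$ with eigenvalue $t$ and all other eigenvalues equal one. Equation (6) becomes $\zeta g^2+(\zeta+1-\rho)g+1=0$, so that on the bulk

$$
\sigma^2(\lambda)=\frac{\lambda}{(1-t)\lambda+t(t-1+\rho)}.
$$

Put $d=1-t$ and $\zeta=-t(\rho-d)/(d+\gamma)$. Then $(d+\gamma)\psi(\gamma)=1+\zeta g(\zeta)$, and the quadratic equation gives

$$
\big(1-(d+\gamma)\psi\big)\big(\rho-(d+\gamma)\psi\big)=t(\rho-d)\,\psi ,
$$

with degenerate values covered by continuity. At the fixed point, $\gamma\psi=aF$ and $\kappa\psi=1-aF$. Writing $\alpha=a/\rho$ for the number of labels per dimension, we obtain

$$
\alpha F(\kappa)=\frac{(\kappa-1)(\kappa-d^2/\rho)}{(\kappa-d)^2}. \tag{16}
$$

When $d=0$, (16) reads $\alpha F(\kappa)=1-1/\kappa$. This is the isotropic equation of [2, 3], in which unlabeled points play no part.

When $d=\rho<1$, it reads $\alpha F(\kappa)=(\kappa-1)/(\kappa-\rho)$. Here $\sigma^2=1/\rho$ throughout the bulk. By Jensen's inequality this profile maximizes $\psi$, so it is the hardest case among all $(\pi_\Sigma,\pi_\theta)$. At a given $\rho$, reaching a given $\kappa$ takes $\kappa/(\kappa-\rho)$ times as many labels as in the isotropic case. Unlabeled points lower $\rho$ and so reduce this factor.

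When $d^2>\rho$, the features alone reveal part of $\theta$, up to sign. As $a\to0$, (16) forces $\kappa\to d^2/\rho$. For halfspaces the optimal error then tends to $\pi^{-1}\arcsin(\sqrt\rho/|d|)$, which is less than $1/2$.

## 7. Conclusion

For Gaussian features and a log-concave link, we have found the exact limiting error of the best rotation-invariant rule at every covariance and separating direction satisfying (5). The two enter only through the variance profile (7). That profile can be learned from the sample well enough for a single polynomial-time rule to be optimal at all these distributions.

The results are asymptotic, and we give no rate of convergence. Log-concavity is what makes the fixed point unique. For other links, such as halfspaces with randomly flipped labels, Theorem 3 still holds, but we have not determined the optimal error.

## Appendix

We use three standard facts. In the first two, $\boldsymbol\xi$ and $\mathbf u$ are random vectors with all moments finite, and $\mathcal F$ is a $\sigma$-field. Also $\mathbf v(t)=t\boldsymbol\xi+W(t)$, where $W$ is a standard Brownian motion independent of all three.

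* **(A)** $\frac d{dt}E\big|E[\mathbf u\mid\mathcal F,\mathbf v(t)]\big|^2=E\big\|\operatorname{Cov}(\mathbf u,\boldsymbol\xi\mid\mathcal F,\mathbf v(t))\big\|_F^2$. This is Itô's isometry for the filtering martingale; see [20, 21].
* **(B)** $\frac d{dt}I(\boldsymbol\xi;\mathbf v(t)\mid\mathcal F)=\frac12E\big|\boldsymbol\xi-E[\boldsymbol\xi\mid\mathcal F,\mathbf v(t)]\big|^2$ [27].
* **(C)** A density on $\mathbb R$ proportional to a log-concave function times $e^{-\kappa s^2/2}$ has variance at most $1/\kappa$. Convolution with a Gaussian preserves log-concavity [28].

Given the parameters, the law of $X$ is invariant under left multiplication by orthogonal matrices. Hence $U$ is Haar distributed and independent of the pair formed by $U^TX$ and the parameters. In particular, $U$ is independent of $\boldsymbol\beta=U^TX\theta$.

## Proof of Theorem 1

Write $m=m_{a,b}$ and $\Gamma=\Gamma_{a,b}$, and let $V=\operatorname{Var}(S\mid\Omega,o)$. By (A) and (C), $m=EV$, $m'=-EV^2$ and $0<V\le1/\kappa$. Therefore

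$$
\Gamma'=\frac{EV^2}{m^2}-1\ge0,\qquad (\kappa m)'=EV-\kappa EV^2\ge0 .
$$

So $\Gamma$ is nondecreasing and $\Gamma(\kappa)/\kappa$ is nonincreasing. The case $a=1$, $b=0$ shows that $F$ is nonincreasing.

Since $I(Y;\Omega)=I(S;\Omega)-I(S;\Omega\mid Y)$, fact (B) gives

$$
h'(\kappa)=-\frac{F(\kappa)}{2\kappa}. \tag{17}
$$

As $h$ is bounded, $F(\kappa)\to0$, and thus $\Gamma(\kappa)/\kappa\to0$ as $\kappa\to\infty$.

Suppose that $F(1)=0$. Then each log-concave function $p_y(\cdot\,;1)$ has zero derivative at $0$, and so is maximal there. These functions sum to one, so they are all constant. This makes every $w_y$ constant, contrary to assumption. Hence $F(1)>0$, and $\Gamma\ge\Gamma(1)>0$. It follows that $F>0$ everywhere and that $h$ is strictly decreasing.

The Cauchy–Schwarz inequality gives $-\psi'\ge\psi^2$. So $\Xi$ is nondecreasing, and $\Xi\ge\Xi(0)\ge1$. Also $\Xi(\gamma)/\gamma=1/(\gamma\psi(\gamma))-1$ is strictly decreasing. Now write

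$$
\frac{\Xi(\Gamma(\kappa))}{\kappa}=\frac{\Xi(\Gamma(\kappa))}{\Gamma(\kappa)}\cdot\frac{\Gamma(\kappa)}{\kappa}.
$$

Both factors are positive and nonincreasing. Between two values of $\kappa$, the first decreases strictly if $\Gamma$ changes, and the second decreases strictly if it does not. The product is at least $1$ at $\kappa=1$ and tends to $0$. This proves existence, uniqueness and the strict crossing.

Strict crossing makes the solution continuous in any parameter on which $\Xi\circ\Gamma$ depends continuously. The map $\Xi\circ\Gamma$ is nondecreasing in $\kappa$, $a$ and $b$, because $\Gamma_{a,b}(\kappa)=b+\Gamma_{a,0}(\kappa+b)$ and $\Gamma_{a,0}$ increases with $a$. This gives the monotonicity of the solution and the convergence of the iterates.

To prove (10), define

$$
\mathcal I(a,b,\kappa,\gamma)=a\big[h(\kappa+b)-h(\infty)\big]+\frac12\log\frac{\kappa+b}{\kappa+\gamma}+\frac12\int_0^\gamma\psi .
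$$

By (17),

$$
2\partial_\kappa\mathcal I=m_{a,b}(\kappa)-\frac1{\kappa+\gamma},\qquad
2\partial_\gamma\mathcal I=\psi(\gamma)-\frac1{\kappa+\gamma},\qquad
2\partial_b\mathcal I=m_{a,b}(\kappa).
$$

The first two derivatives vanish at $\kappa=\kappa_{a,b}$, $\gamma=\Gamma_{a,b}(\kappa_{a,b})$.

Move $(a,b)$ from $(0+,0)$ to $(1,0)$ and then to $(1,B)$. Along this path $\kappa$ and $\gamma$ are continuous and monotone, so the chain rule for Stieltjes integrals applies. At the start $\kappa$ is bounded and $\gamma\to0$, so $\mathcal I\to0$. With $(\kappa,\gamma)$ denoting the final values, we obtain

$$
\int_0^1[h(\kappa_{a,0})-h(\infty)]\,da+\frac12\int_0^Bm_{1,b}(\kappa_{1,b})\,db=\mathcal I(1,B,\kappa,\gamma).
$$

Since $\gamma\ge B$ and $\psi(x)\le1/x$, the expression in braces in (10) is at most

$$
h(\kappa+B)-h(\infty)+\tfrac12\log(\gamma/B).
$$

For $B\ge1$ we have $\kappa=\Xi(\gamma)\le\Xi(1)\gamma$. Hence $\gamma=B+\Gamma_{1,0}(\kappa+B)=B+o(\gamma)$, and the bound tends to zero. $\blacksquare$

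## Proof of Theorem 2

Keep $K,T,\tau$ fixed in Steps 1–3. Write $\mathbf u\approx\mathbf v$ for $|\mathbf u-\mathbf v|=o_P(\sqrt n)$.

*Step 1: reduction to Gaussian blocks.* Condition on $\boldsymbol\beta$, with blocks $\boldsymbol\beta_k$. Consider any deterministic sequence for which

$$
|\boldsymbol\beta|^2/n\to1,\qquad K|\boldsymbol\beta_k|^2/|\boldsymbol\beta|^2\to\sigma_k^2 .
$$

Replace $(U,\boldsymbol\beta)$ by $(UR,R^T\boldsymbol\beta)$, where $R$ is block diagonal with independent Haar blocks. This changes neither $\mathbf s$ nor the $Q_k$, and $UR$ is Haar and independent of $R$. We may therefore assume $\boldsymbol\beta\approx\bar{\boldsymbol\beta}$, where $\bar{\boldsymbol\beta}$ is independent of $U$ and has independent $N(0,\sigma_k^2)$ entries in block $k$.

*Step 2: a scalar recursion.* In this step, compute $\kappa_t,\gamma_t,c_{t,k}$ from $\sigma_k^2$ and $(1-\tau)a$. We introduce two families of scalar variables.

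* In the first, $k$ is uniform on $\{1,\dots,K\}$, $A_0\sim N(0,\sigma_k^2)$ given $k$, and $(E_0,E_1,\dots)$ is a centered Gaussian sequence independent of $(k,A_0)$.
* In the second, $(S,\Omega_1,\Omega_2,\dots)$ is centered Gaussian, $\Omega_0=0$, and $o$ is generated from $S$ with independent noise.

Put $\eta_t=\eta(\Omega_t,o;\kappa_t)$ and

$$
A_{t+1}=c_{t,k}(A_0+E_t),\qquad
D_t=\frac{(\kappa_t+\gamma_t)(\eta_t-S)-\kappa_t(\Omega_t-S)}{\gamma_t}.
$$

The covariances are defined recursively. The vector $(S,\Omega_1,\dots,\Omega_t)$ has the second moments of $(A_0,\dots,A_t)$, and $(E_0,\dots,E_t)$ has those of $(D_0,\dots,D_t)$.

We claim that $(S,\Omega_t)$ has the law of Section 2 with $\kappa=\kappa_t$. This holds for $t=0$. If it holds for $t$, then $\eta_t$ is a conditional mean with mean-square error $1/(\kappa_t+\gamma_t)$. Expanding gives

$$
E[D_tS]=E[D_t\Omega_t]=0,\qquad E[D_t^2]=1/\gamma_t .
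$$

The identity $\gamma_tV_{t,k}\sigma_k^2=\sigma_k^2-V_{t,k}$ and the normalization $E\sigma_k^2=1$ give

$$
E\,c_{t,k}=0,\qquad E[A_{t+1}A_0]=E[A_{t+1}^2]=1-1/\kappa_{t+1}.
$$

This is the claim for $t+1$.

Each $\Omega_j$ is a linear function of $(S,\Omega_t)$ plus a centered variable independent of $(S,\Omega_t,o)$. Together with $E\,c_{t,k}=0$, this yields

$$
E[D_tS]=E[D_t\Omega_j]=E[A_tE_j]=0\qquad\text{for all }t,j. \tag{18}
$$

*Step 3: coupling with $U$.* We construct vectors $\bar{\mathbf a}_t,\bar{\mathbf e}_t$ and $\bar{\mathbf s},\bar{\boldsymbol\omega}_t,\bar{\mathbf d}_t$ whose rows are independent copies of the two families. In each row, the block $k$ or the presence of a label is fixed by the row index. We take $\bar{\mathbf a}_0=\bar{\boldsymbol\beta}$ and require

$$
U\bar{\mathbf a}_0\approx\bar{\mathbf s},\qquad U^T\bar{\mathbf d}_t\approx\bar{\mathbf e}_t,\qquad U\bar{\mathbf a}_{t+1}\approx\bar{\boldsymbol\omega}_{t+1}. \tag{19}
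$$

Proceed in the order $\bar{\mathbf a}_0,\bar{\mathbf d}_0,\bar{\mathbf a}_1,\dots$. We maintain a $\sigma$-field $\mathcal F$ and a list of $\mathcal F$-measurable pairs $(\mathbf v_i,U\mathbf v_i)$ with two properties. Given $\mathcal F$, the matrix $U$ is Haar conditioned on these pairs. The matrix $(\mathbf v_i^T\mathbf v_j/n)$ has a nonsingular limit in probability. Initially the list is empty, and $\mathcal F$ contains $\bar{\boldsymbol\beta}$ and the observation noise.

To treat $\bar{\mathbf a}_t$, let $A^\perp$ be the residual of $A_t$ after $L^2$ projection on $A_0,\dots,A_{t-1}$, and let $\bar{\mathbf a}^\perp$ be the corresponding vector. If $A^\perp=0$, then (19) follows by linearity and the list is unchanged.

Otherwise, each $\mathbf v_i$ is approximately a fixed linear combination of earlier vectors $\bar{\mathbf a}_j$ or $\bar{\mathbf e}_j$. By (18) and the law of large numbers, $\mathbf v_i^T\bar{\mathbf a}^\perp/n\to0$. So the projection of $\bar{\mathbf a}^\perp$ on the span of the $\mathbf v_i$ is $o_P(\sqrt n)$. Given $\mathcal F$, the rest of $\bar{\mathbf a}^\perp$ is mapped by $U$ to a uniform direction in a subspace of bounded codimension. Hence, using additional independent randomness,

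$$
U\bar{\mathbf a}^\perp\approx\|A^\perp\|_{L^2}\,\boldsymbol\xi ,
$$

with $\boldsymbol\xi$ standard Gaussian and independent of $\mathcal F$. Define $\bar{\boldsymbol\omega}_t$ (or $\bar{\mathbf s}$, when $t=0$) as $\|A^\perp\|_{L^2}\boldsymbol\xi$ plus the combination of $\bar{\mathbf s},\bar{\boldsymbol\omega}_1,\dots,\bar{\boldsymbol\omega}_{t-1}$ with the projection coefficients. Add $(\bar{\mathbf a}^\perp,U\bar{\mathbf a}^\perp)$ to the list and $\boldsymbol\xi$ to $\mathcal F$. Both properties persist. The vector $\bar{\mathbf d}_t$ is treated in the same way with $U^T$. This proves (19).

Generate each label from its score and a uniform variable by inversion. A log-concave $w_y$ has at most two discontinuities, so the label is almost surely locally constant in the score. By (C), $\eta$ is Lipschitz in $\omega$ and in the Gaussian observation, and it is continuous in $\kappa$. An almost surely continuous coordinatewise map of linear growth preserves approximation by the barred vectors, because their squared entries are uniformly integrable.

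We have $\mathbf s\approx\bar{\mathbf s}$. Thus $\mathbf r^0-\mathbf s\approx\bar{\mathbf d}_0$ and $U^T\mathbf r^0\approx\bar{\mathbf a}_0+\bar{\mathbf e}_0$. It follows that $\hat\sigma_k^2\to\sigma_k^2$, so the scalars computed by the rule converge in probability to those of Step 2. By induction from (4) and (19),

$$
\mathbf r^t-\mathbf s\approx\bar{\mathbf d}_t,\qquad \boldsymbol\omega^{t+1}\approx\bar{\boldsymbol\omega}_{t+1}.
$$

The unlabeled points are exchangeable and form a positive fraction of the sample. For $b=0$, the pair $(\omega_n^T,y_n)$ therefore converges in law to $(\Omega_T,Y)$. The output probabilities of the rule are continuous in $(\omega_n^T,\kappa_T)$ and bounded away from zero. So the conditional error and $1-E\max_y q_y$ converge to limits within $C\tau$ of $\varepsilon(\kappa_T)$. The logarithmic loss converges to a limit within $C\tau$ of $h(\kappa_T)$. Here $\tau\le1/2$, and $C$ depends only on $|\mathcal Y|$.

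For any $b$, estimate $\mathbf s$ by $\eta(\boldsymbol\omega^T,\mathbf o;\kappa_T)$, projected on the ball of radius $2\sqrt n$. Its mean-square error per coordinate is at most $m_{(1-\tau)a,b}(\kappa_T)+o(1)$.

*Step 4: choice of parameters.* The block profiles $(\sigma_k^2)$ range over a compact simplex. By passing to subsequences, the conclusions of Step 3 hold uniformly over all $\boldsymbol\beta$ with $\big||\boldsymbol\beta|^2/n-1\big|\le n^{-1/4}$. This event has probability tending to one, since $|\boldsymbol\beta|^2=|\mathbf s|^2$ is $\chi^2_n$.

By Theorem 1 and Dini's theorem, the scalar iterates converge to their fixed point uniformly on the simplex. Take $\tau=1/K$, and take $T=T(K)$ so that the remaining distance is at most $1/K$. Then let $K=K_n\to\infty$ slowly enough. None of these choices involves $(\Sigma,\theta)$. We obtain (11), and also $M_n(N,b)\le E\,m_{a,b}(\kappa_T)+o(1)$. In addition, $\kappa_T$ is within $o_P(1)$ of the solution of (9) with $a$ replaced by $(1-\tau_n)a$ and $\psi$ replaced by

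$$
\psi_n(\gamma)=\sum_{k=1}^K\min_{x}\left[(1-x)^2\frac{|\boldsymbol\beta_k|^2}{|\boldsymbol\beta|^2}+\frac{x^2}{K\gamma}\right].
$$

Let $x(\lambda)\in[0,1]$ be piecewise linear, continuous and compactly supported. In the $k$th term, use the largest value of $x(\lambda_i)$ in group $k$. The groups are consecutive, so the oscillations of $x^2$ over them sum to at most its total variation. Hence

$$
\psi_n(\gamma)\le\int(1-x)^2d\nu+\frac1\gamma\int x^2d\mu+o_P(1).
$$

Such functions approximate every $[0,1]$-valued function in $L^2(\mu+\nu)$. The infimum of the sum of the two integrals is therefore $\psi(\gamma)$, and $\psi_n(\gamma)\le\psi(\gamma)+o_P(1)$ for each $\gamma>0$.

If $1\le\kappa<\kappa_{a,b}$, choose $\gamma<\Gamma_{a,b}(\kappa)$ with $\Xi(\gamma)>\kappa$. With probability tending to one, $1/\psi_n(\gamma)-\gamma>\kappa$ and $\Gamma_{(1-\tau_n)a,b}(\kappa)>\gamma$. On this event the perturbed fixed point exceeds $\kappa$. Thus $\kappa_T\ge\kappa_{a,b}-o_P(1)$. Since $m_{a,b}$ is nonincreasing, (12) follows. $\blacksquare$

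## Proof of Theorem 3

We work under the Haar prior, so $\Sigma$ and $\theta$ now denote the rotated parameters. Fix $\delta\in(0,1)$ and an integer $L$. Constants $C$ do not depend on $n$, $\delta$ or $L$.

For $i\le\min(n,p)$, write row $i$ of $U^TX$ as $\sqrt{n\lambda_i}\,\phi_i^T$. The vectors $\phi_i$ are orthonormal. Put

$$
u_i=\phi_i^T\theta,\qquad A_{il}=\phi_i^T(\Sigma^{-1}+b\,\theta\theta^T)\phi_l,\qquad \tilde{\mathbf z}=U^T\mathbf z_b .
$$

Then $|\mathbf u|\le C$, $\|A\|\le C$ and $\beta_i=\sqrt{n\lambda_i}\,u_i$. Given $(U,X,\mathbf z_b)$, the density of $O$ with respect to Haar measure is proportional to

$$
\exp\Big(-\frac n2\sum_i\lambda_iA_{ii}+\sum_i\sqrt{nb\lambda_i}\,\tilde z_iu_i\Big). \tag{20}
$$

Choose a constant $\Lambda$ such that $P(\lambda_1<\Lambda)\to1$ and no dyadic multiple of $\Lambda$ is an atom of $\nu$. A *block of level $\ell$* is the set $I$ of indices $i$ with $\lambda_i$ in an interval $\Delta=((j-1)\Lambda2^{-\ell},\,j\Lambda2^{-\ell}]$, $j\ge1$. Call the block *good* if $\mu(\Delta)\ge2\delta2^{-\ell}$, and put $t_\ell=n2^{-\ell}$. At each level, the intervals that are not good have total $\mu$-mass at most $2\delta$. With probability tending to one, every good block of level $\ell\le2L$ has at least $\delta t_\ell$ elements.

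*Step 1: side information.* Let $B(t)=tA+W(t)$ and $\mathbf v(t')=t'\mathbf u+W'(t')$, where the entries of $W$ and $W'$ are independent Brownian motions. Independently of everything else, draw $\ell$ uniformly from $\{L+1,\dots,2L\}$, then $t$ uniformly from $[t_\ell/2,t_\ell]$ and $t'$ uniformly from $[0,\sqrt n]$.

Reveal $\ell,t,t'$, the vector $\mathbf v=\mathbf v(t')$, and the diagonal submatrices $B_I$ of $B(t)$ for all blocks of level $\ell$. Let $\langle\cdot\rangle$ denote the resulting posterior mean. Extra information cannot increase the minimum mean-square error, so

$$
M_n(0,b)\ge n^{-1}E|\boldsymbol\beta-\langle\boldsymbol\beta\rangle|^2 .
$$

Let $V$ be the posterior covariance of $\mathbf u$. Let $\mathcal T_I$ be the array of posterior covariances $\operatorname{Cov}(A_{ij},u_l)$, $i,j,l\in I$, with Euclidean norm $\|\mathcal T_I\|$.

For fixed $t'$, the information at $(\ell,t_\ell)$ is contained in that at $(\ell-1,t_{\ell-1}/2)$, because the times agree and the blocks are nested. The quantity $E|\langle\mathbf u\rangle|^2$ lies in $[0,C]$, so its increments over the $L$ time intervals sum to at most $C$. Applying (A) in $t$, and separately in $t'$, gives

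$$
E\Big[t_\ell\sum_I\|\mathcal T_I\|^2\Big]\le\frac CL,\qquad E\|V\|_F^2\le\frac C{\sqrt n}. \tag{21}
$$

*Step 2: integration by parts.* Fix a good block $I$ of size $k$, and let $\lambda_I$ be the left endpoint of its interval. Multiply $O$ on the left by a rotation of $\operatorname{span}\{\phi_i:i\in I\}$. This preserves Haar measure. It maps $(\mathbf u_I,A_I)$ to $(R\mathbf u_I,RA_IR^T)$ for a $k\times k$ rotation $R$, and it leaves these quantities unchanged for the other blocks.

The side information adds

$$
\sum_{I'}\Big[\operatorname{tr}(B_{I'}^TA_{I'})-\frac t2\|A_{I'}\|_F^2\Big]+\mathbf v^T\mathbf u-\frac{t'}2|\mathbf u|^2
$$

to the exponent in (20). The quantities $\operatorname{tr}A_I$, $\|A_I\|_F$ and $|\mathbf u|$ are invariant. Up to invariant terms, the exponent is therefore $-\frac12\operatorname{tr}(JA_I)+\mathbf f^T\mathbf u_I$, where

$$
J=n(D-\lambda_I\,\mathrm{Id})-B_I-B_I^T,\qquad
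\mathbf f=\sqrt{nb}\,D^{1/2}\tilde{\mathbf z}_I+\mathbf v_I,\qquad
D=\operatorname{diag}(\lambda_i)_{i\in I}.
$$

Consider the rotation in the $(i,l)$ plane under which $u_i$ has derivative $u_l$ and $u_l$ has derivative $-u_i$. The exponent has derivative $(A_IJ-JA_I)_{il}+f_iu_l-f_lu_i$. Invariance of Haar measure gives

$$
\langle u_i\rangle=\Big\langle(u_l-\langle u_l\rangle)\big[(A_IJ-JA_I)_{il}+f_iu_l-f_lu_i\big]\Big\rangle ,\qquad l\ne i .
$$

The square bracket vanishes for $l=i$. Summing over $l\in I$, we get

$$
(k-1)\langle\mathbf u_I\rangle=(\operatorname{tr}V_I)\,\mathbf f-V_I\mathbf f+\big\langle(A_IJ-JA_I)(\mathbf u_I-\langle\mathbf u_I\rangle)\big\rangle . \tag{22}
$$

*Step 3: the remainder.* By (22), $\langle\mathbf u_I\rangle$ is a scalar multiple of $D^{1/2}\tilde{\mathbf z}_I$ plus

$$
\mathbf e_I=\frac{(\operatorname{tr}V_I)\mathbf v_I-V_I\mathbf f+\langle(A_IJ-JA_I)(\mathbf u_I-\langle\mathbf u_I\rangle)\rangle}{k-1}.
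$$

We have $\operatorname{tr}V\le C$, $|\mathbf v|=O_P(n^{3/4})$ and $|\mathbf f|=O_P(n)$. By (21), $\|V\|=O_P(n^{-1/4})$. Since $k\ge\delta n4^{-L}$, the first two terms contribute $o_P(1)$.

By Cauchy–Schwarz, the third term of the numerator has norm at most $2\sqrt k\,\|J\|\,\|\mathcal T_I\|$. A $k\times k$ standard Gaussian matrix has norm at most $3\sqrt k$ with probability tending to one. Hence $\|J\|\le C(t_\ell+\sqrt{t_\ell k})$, and

$$
\frac{k\|J\|^2}{(k-1)^2}\le C\Big(\frac{t_\ell^2}k+t_\ell\Big)\le\frac{C\,t_\ell}\delta .
$$

There are at most $4^L$ good blocks. By (21) and Markov's inequality, with probability at least $1-L^{-1/2}-o(1)$,

$$
\sum_{I\text{ good}}|\mathbf e_I|^2\le\frac C{\delta\sqrt L}. \tag{23}
$$

*Step 4: the error on good blocks.* Since $\boldsymbol\beta_I=\sqrt n\,D^{1/2}\mathbf u_I$, the vector $\langle\boldsymbol\beta_I\rangle$ lies within $\sqrt{n\Lambda}\,|\mathbf e_I|$ of the line spanned by $D\tilde{\mathbf z}_I$. Also $\tilde{\mathbf z}-\sqrt b\,\boldsymbol\beta$ is standard Gaussian and independent of $\boldsymbol\beta$ and the eigenvalues. Therefore

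$$
\frac1n\Big|\boldsymbol\beta_I-\frac c{\sqrt b}D\tilde{\mathbf z}_I\Big|^2\longrightarrow\int_\Delta(1-c\lambda)^2d\nu+\frac1b\int_\Delta(c\lambda)^2d\mu ,
$$

in the sense that the coefficients of these quadratics in $c$ converge in probability. The limiting leading coefficient is positive, so the minima over $c$ converge as well.

We have $\nu\ge\sigma^2\mu$, and $(1-x)^2\sigma^2+x^2/b\ge\sigma^2/(1+b\sigma^2)$ for all real $x$. The limiting minima, summed over the good blocks, are thus at least $\psi(b)-2\delta/b$. By (23) and the triangle inequality, with probability at least $1-L^{-1/2}-o(1)$,

$$
\frac{|\boldsymbol\beta-\langle\boldsymbol\beta\rangle|}{\sqrt n}\ge\big(\psi(b)-3\delta/b\big)_+^{1/2}-\Big(\frac{C}{\delta\sqrt L}\Big)^{1/2}.
$$

Letting $n\to\infty$, then $L\to\infty$, and then $\delta\to0$ proves (13). $\blacksquare$

## Proof of Theorem 4

Theorem 2 gives $\limsup\varepsilon_n\le\varepsilon(\kappa)$ and $\limsup h_n\le h(\kappa)$, where $\kappa=\kappa_{a,0}$. It remains to bound the Bayes risks under the Haar prior from below.

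*Step 1: logarithmic loss for $a<1$.* Let $H_n(N)=H(y_{N+1}\mid X,y_1,\dots,y_N)$. By exchangeability, this is the optimal logarithmic loss with $N$ labels, and it is nonincreasing in $N$. Let $\mathbf y$ be the vector of all $n$ labels. The chain rule and (B) give

$$
\begin{aligned}
\int_0^1\big[H_n(\lfloor xn\rfloor)-h(\infty)\big]dx+\frac12\int_0^BM_n(n,b)\,db
&=\frac1nI(\mathbf s;\mathbf y,\mathbf z_B\mid X)\\
&\ge\frac1nI(\mathbf s;\mathbf z_B\mid X)=\frac12\int_0^BM_n(0,b)\,db .
\end{aligned}
$$

All the integrands are bounded. By (12), (13) and Fatou's lemma,

$$
\liminf_{n\to\infty}\int_0^1\big[H_n(\lfloor xn\rfloor)-h(\infty)\big]dx\ge\frac12\int_0^B\big[\psi(b)-m_{1,b}(\kappa_{1,b})\big]db .
$$

Letting $B\to\infty$ and using (10), we obtain

$$
\liminf_{n\to\infty}\int_0^1H_n(\lfloor xn\rfloor)\,dx\ge\int_0^1h(\kappa_{x,0})\,dx .
$$

On the other hand, Theorem 2 gives $\limsup_nH_n(\lfloor xn\rfloor)\le h(\kappa_{x,0})$ for each $x\in(0,1)$. Together these imply convergence in $L^1(0,1)$. The functions are monotone and their limit is continuous. Hence $h_n^*=H_n(N)\to h(\kappa_{a,0})$ whenever $N/n\to a\in(0,1)$.

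*Step 2: error for $a<1$.* Since $h_n\ge h_n^*$, we now have $h_n\to h(\kappa)$, and so $E\,h(\kappa_T)\to h(\kappa)$. The function $h$ is strictly decreasing and $\kappa_T\ge\kappa-o_P(1)$. Therefore $\kappa_T\to\kappa$ in probability.

Let $q^*$ be the posterior law of $y_n$. Then $E\,\mathrm{KL}(q^*\|q)=h_n-h_n^*\to0$. By Pinsker's inequality and (11),

$$
\varepsilon_n^*=1-E\max_yq_y^*=1-E\max_yq_y+o(1)\longrightarrow\varepsilon(\kappa).
$$

*Step 3: the case $a=1$.* Give the rule $\lceil\delta n\rceil$ additional unlabeled points. This cannot increase the Bayes risks. The new problem satisfies (5) with $a_\delta=1/(1+\delta)<1$ and $\rho_\delta=\rho/(1+\delta)$. Denote its other quantities by $g_\delta,\psi_\delta,\Xi_\delta,\kappa_\delta$. By Steps 1 and 2, it suffices to show that $\limsup_{\delta\to0}\kappa_\delta\le\kappa$.

Fix $\lambda>0$ with $\operatorname{Im}g(\lambda)>0$, and take a small closed disc in $\mathbb C^+$ centered at $g(\lambda)$. The right side of (6) is a nonconstant holomorphic function of $g$. By Rouché's theorem, (6) with $\rho_\delta$ in place of $\rho$ has a root in this disc for all $(\delta,\zeta)$ near $(0,\lambda)$. For $\zeta\in\mathbb C^+$, this root is $g_\delta(\zeta)$ by uniqueness. Letting $\zeta\to\lambda$ and shrinking the disc shows that $g_\delta(\lambda)\to g(\lambda)$ as $\delta\to0$.

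Write $\psi_\delta$ as an integral against the density $\operatorname{Im}g_\delta/\pi$. By (7) and Fatou's lemma, $\liminf_{\delta\to0}\psi_\delta(\gamma)\ge\psi(\gamma)$ for each $\gamma>0$. Hence, for any $\kappa'>\kappa$,

$$
\limsup_{\delta\to0}\Xi_\delta\big(\Gamma_{a_\delta,0}(\kappa')\big)\le\limsup_{\delta\to0}\Xi_\delta\big(\Gamma_{1,0}(\kappa')\big)\le\Xi\big(\Gamma_{1,0}(\kappa')\big)<\kappa' .
$$

Thus $\kappa_\delta<\kappa'$ for small $\delta$, which proves (15). The convergence of $\kappa_T$ follows as in Step 2. $\blacksquare$
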